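\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{An elementary solution of the optimal design problem\\ for heat packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Gimperlein and Waters on observation domains for the heat equation in a bounded, connected, smooth domain $\Omega\subset\Rd$. It applies to every fixed time $T>0$. For their randomized problem, in which the heat packets share one center, the optimal set is the intersection of $\Omega$ with a ball, and it is unique up to null sets. The observability inequality needed for the deterministic problem is proved as well, without Carleman estimates.
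\end{abstract}

\section{Introduction}

Where should a sensor of given volume be placed in order to recover a temperature distribution? Gimperlein and Waters \cite{gw} study this question for superpositions of Gaussian heat packets. The purpose of this article is to prove their main theorem by elementary means, and to determine the optimal sensor explicitly.

Observability of the heat equation from open sets is due to Lebeau and Robbiano \cite{lr} and to Fursikov and Imanuvilov \cite{fi}. It was extended to measurable sets in \cite{ae,aewz}, and recently to bounded potentials in \cite{wz}. Privat, Tr\'elat and Zuazua \cite{ptz} found optimal sensors for randomized eigenfunction expansions, and \cite{gw} adapts their variational method to heat packets.

We now describe the problem. Let $\Omega\subset\Rd$ be open, bounded, connected and smooth, let $T>0$, and set
\[
\mathcal{M}_M=\{\omega\subset\Omega \text{ measurable}: |\omega|=M|\Omega|\},\qquad
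Q_\omega(v)=\frac{\int_0^T\int_\omega|v(t,x)|^2\,dx\,dt}{\int_\Omega|v(T,x)|^2\,dx}\ .
\]
The observability constant $C_T(\omega)$ is the infimum of $Q_\omega(u)$ over all solutions of $u_t=\Delta u$ with $u|_{\partial\Omega}=0$ and $0\neq u(0)\in C_c^\infty(\Omega)$.

The heat packet $\phi_n$, $n\in\mathbb{Z}^d$, solves the heat equation in $\Rd$ with initial value $(2\pi\sigma^2)^{-d/4}\exp(-|x|^2/4\sigma^2+i\xi_n\cdot x)$, where $\xi_n=n/L$. As in \cite{gw}, the common center of the packets is the origin. We write them in the form
\begin{equation}\label{factor}
\begin{split}
\phi_n(t,x)&=g(t,x)\exp\Big(\frac{\sigma^2}{\sigma^2+t}\big(i\xi_n\cdot x-t|\xi_n|^2\big)\Big),\\
g(t,x)&=\Big(\frac{\sigma}{\sqrt{2\pi}(\sigma^2+t)}\Big)^{d/2}\exp\Big(-\frac{|x|^2}{4(\sigma^2+t)}\Big).
\end{split}
\end{equation}
The parameters are also those of \cite{gw}. For fixed $\epsilon_0,\delta>0$ and small $\epsilon>0$,
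\[
\ell=\log\log\epsilon^{-1},\quad \sigma=\sqrt{\epsilon_0\delta}\,\log\epsilon^{-1},\quad L=\sigma\ell,\quad
\mathcal{S}=\Big\{n:\frac{1}{\epsilon_0\ell}\le|\xi_n|\le\frac{\ell}{\epsilon_0}\Big\}.
\]
We always take $\epsilon$ so small that $\ell>1$ and the finite set $\mathcal S$ is nonempty.

The approximate problem replaces $u$ by $v_c=\sum_{n\in\mathcal S}c_n\phi_n$. In \cite[Corollary 2.8 and Section 3]{gw} an infimum is taken over admissible coefficients $c$. This may mean all coefficients, or only those which represent the chosen initial data. To cover both cases we fix an \emph{arbitrary} nonempty set $\mathcal{A}\subset\ell^2(\mathcal S)\setminus\{0\}$ and put
\begin{equation}\label{defs}
C_T^A(\omega)=\inf_{c\in\mathcal A}Q_\omega(v_c),\qquad
C_T^{A,rand}(\omega)=\inf_{c\in\mathcal A}
\frac{\sum_n|c_n|^2\int_0^T\int_\omega|\phi_n|^2\,dx\,dt}{\sum_n|c_n|^2\int_\Omega|\phi_n(T,x)|^2\,dx}\ .
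\end{equation}
The second quotient arises from the first by multiplying the $c_n$ by independent random variables of mean $0$ and variance $1$, and averaging numerator and denominator. If $\mathcal A$ contains all nonzero vectors, then $C_T^{A,rand}(\omega)=\inf_nQ_\omega(\phi_n)$, which is the functional maximized in \cite{gw}.

We prove \cite[Theorem 1.1]{gw} in the following form, which needs no smallness assumption on $T$.

\begin{thm}\label{main}
Let $M\in(0,1)$ and $T>0$. Let $\omega^*=\Omega\cap B(0,R_*)$, where $R_*$ is chosen so that $|\omega^*|=M|\Omega|$.\\
a) $C_T(\omega)\gtrsim C_T^A(\omega)>0$ for all $\omega\in\mathcal M_M$. The implied constant depends on $\Omega$, $M$, $T$ and the packets, but not on $\omega$ or $\mathcal A$. It can be taken to be $1$ if $\mathcal A$ contains all nonzero vectors and $\epsilon$ is small in terms of $\Omega,M,T,\epsilon_0,\delta$.\\
b) Up to null sets, $\omega^*$ is the unique maximizer of $C_T^{A,rand}$ in $\mathcal M_M$.\\
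c) $\omega^*$ is an open, semi--analytic subset of $\Omega$. Its boundary has finite $(d-1)$--dimensional Hausdorff measure, and hence $d$--dimensional Hausdorff measure $0$.
\end{thm}

The proof of b) and c) in \cite{gw} uses a relaxed problem, weak--$*$ compactness, Gramian estimates, a lemma on level sets, Sion's minimax theorem and a truncation argument. All of these are replaced here by one remark: by \eqref{factor}, every $|\phi_n(t,\cdot)|$ is a multiple of the same radially decreasing function. The bathtub principle \cite[Theorem 1.14]{ll}, a familiar tool in sensor design \cite{ptz,mpt}, then singles out the same set for all $n$ and $t$. In particular, there is no spillover in the randomized problem (compare \cite[Theorem 1.2]{gw}):

\begin{thm}\label{nospill}
Theorem \ref{main} b) holds, with the same $\omega^*$, for all $\sigma,L>0$ and with any nonempty subset of $\mathbb Z^d$, finite or infinite, in place of $\mathcal S$. Thus the maximizer $\omega_N^*$ of the randomized constant for the packets with $|n|\le N$ equals $\omega^*$ for every $N$, up to null sets.
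\end{thm}

For a) we need neither Kac's principle nor Gramian estimates. The statement does contain the assertion $C_T(\omega)>0$, for which \cite{gw} refers to \cite{lr}. For measurable $\omega$ this is the theorem of \cite{ae,aewz}. Instead of quoting it, we prove it in the Appendix, uniformly on $\mathcal M_M$. The outline there is the known one: harmonic extension \cite{lr,jl}, propagation of smallness from measurable sets \cite{ve,ae}, and a telescoping series \cite{mi,aewz}. The simplification is at the boundary. We apply Hadamard's three ball inequality twice in interior balls, in place of a boundary Carleman estimate or a boundary three ball inequality. We have not seen this step elsewhere. At frequency $\mu$ it costs $e^{C\mu^{3/2}}$ instead of the sharp $e^{C\mu}$, but any exponent below $2$ suffices, as in \cite{mi,wz}.

Section \ref{model} treats the deterministic problem and proves Theorem \ref{main} a). Section \ref{design}, which is independent of the rest, proves the remaining statements.\\

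\noindent\emph{Notation:} $\|f\|_E$ is the norm of $L^2(E)$, and $B(x,r)$ is an open ball in $\Rd$.

\section{The model problem}\label{model}

We begin with the positivity of the approximate constant.

\begin{lem}\label{positive}
If $\omega\subset\Omega$ has positive measure, then $Q_\omega(v_c)$ has a positive minimum and a finite maximum over $c\neq0$.
\end{lem}

\begin{proof}
By \eqref{factor}, for $c\ne0$ and $t\ge0$ the function $v_c(t,\cdot)/g(t,\cdot)$ is a nontrivial finite combination of exponentials with distinct frequencies. It is real analytic and not identically zero, so it vanishes only on a null set. Thus $Q_\omega(v_c)$ is positive and continuous on the compact sphere $|c|=1$. It is also homogeneous of degree $0$.
\end{proof}

Together with Theorem \ref{obs}, this already gives the inequality $\gtrsim$ in a). To obtain explicit constants we expand a given function into packets. The expansion is that of Killip, Visan and Zhang \cite{kvz} and of \cite{gw}; only its convergence is needed.

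\begin{lem}\label{dense}
Let $f\in C_c^\infty(\Rd)$ and $c_n=(2\pi L)^{-d}\int f(x)g(0,x)^{-1}e^{-i\xi_n\cdot x}\,dx$ for $n\in\mathcal S$. Then $\|v_c(0)-f\|_{\Rd}\to0$ as $\epsilon\to0$.
\end{lem}

\begin{proof}
Let $w=e^{-|x|^2/4\sigma^2}$ and $h=f/w$. For small $\epsilon$, the function $h$ is uniformly bounded in $C^1$ and has a fixed support inside $\Pi=(-\pi L,\pi L)^d$. We have $v_c(0)=wp$, where $p$ is the part of the Fourier series of $h$ on $\Pi$ with indices in $\mathcal S$. There are $O(\sigma^d)$ indices with $|\xi_n|<(\epsilon_0\ell)^{-1}$, so Parseval's identity gives
\[
\|h-p\|_\Pi^2\lesssim \sigma^dL^{-d}\|h\|_{L^1}^2+(\epsilon_0/\ell)^2\|\nabla h\|_\Pi^2\lesssim \ell^{-d}+\ell^{-2}.
\]
On $\Pi+2\pi Lk$, $k\in\mathbb Z^d$, we have $|x|\ge\pi L|k|$. Since $p$ is periodic and $w\le 1$,
\[
\|f-wp\|_{\Rd}^2\le\|h-p\|_\Pi^2+\|h\|_\Pi^2\sum_{k\ne0}e^{-\pi^2\ell^2|k|^2/2}\longrightarrow0 .\qedhere
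\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
By Theorem \ref{obs}, $C_T(\omega)\ge\kappa>0$ for all $\omega\in\mathcal M_M$. With $\Lambda=\max_{c\neq 0} Q_\Omega(v_c)$, Lemma \ref{positive} yields
\[
0<C_T^A(\omega)\le\Lambda\le(\Lambda/\kappa)\,C_T(\omega).
\]

For the last assertion consider the solution $k_y(t,x)=(1+t)^{-d/2}e^{-|x-y|^2/4(1+t)}$ in $\Rd$. For $x\in\Omega$ and $0\le t\le T$,
\[
\frac{k_y(t,x)}{k_y(T,x)}\le(1+T)^{d/2}\exp\Big(-\frac{(T-t)\dist(y,\Omega)^2}{4(1+T)^2}\Big).
\]
We may therefore fix $y$ so far away that $Q_\Omega(k_y)<\kappa$. The heat flow is a contraction on $L^2(\Rd)$, so this strict inequality persists for all initial values in an open $L^2$--neighborhood of $k_y(0)$. That neighborhood contains a test function. By Lemma \ref{dense} it contains some $v_c(0)\ne0$ whenever $\epsilon$ is small. If $\mathcal A$ contains all nonzero vectors, we conclude that $C_T^A(\omega)\le Q_\Omega(v_c)<\kappa\le C_T(\omega)$.
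\end{proof}

\begin{rem}
For fixed packets, the constant in a) has to depend on $T$. As $T\to0$, the compactness argument of Lemma \ref{positive} gives $C_T^A(\omega)\gtrsim T$. If $u(0)\in C_c^\infty(\Omega)$ vanishes on $\omega$, then $\|u(t)\|_\omega\le t\|\Delta u(0)\|_\Omega$. So $C_T(\omega)=O(T^3)$ as soon as $\Omega\setminus\omega$ contains a ball.
\end{rem}

The short time hypothesis of \cite{gw} serves to compare a \emph{single} solution with its own packet expansion, up to factors $\eta/2$ and $2/\eta$. For completeness we also prove this version of a). The hypothesis that the solution meets $\omega$ is expressed in $L^2(\omega)$, the form in which \cite{gw} uses it.

\begin{pro}\label{single}
Let $\eta\in(0,1)$ and $m_0>0$. Let $u$ be the Dirichlet solution with initial value $f\in C_c^\infty(\Omega)$, and let $c$ be as in Lemma \ref{dense}. Take $T$ and $\epsilon$ so small that $T\|\Delta f\|_\Omega$ and $\|v_c(0)-f\|_{\Rd}$ are at most $\eta m_0/20$. If $\|u(t_0)\|_\omega\ge m_0$ for some $t_0\in[0,T]$, then
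\[
(1+\eta)^{-1}Q_\omega(u)\le Q_\omega(v_c)\le(1+\eta)\,Q_\omega(u).
\]
\end{pro}

\begin{proof}
The heat flows in $\Omega$ and in $\Rd$ are contractions, so both satisfy $\|e^{t\Delta}f-e^{t'\Delta}f\|\le|t-t'|\,\|\Delta f\|$. Hence, for $0\le t\le T$,
\[
\|u(t)\|_\omega\ge\tfrac{19}{20}m_0,\qquad \|v_c(t)-u(t)\|_\Omega\le\tfrac{3}{20}\eta m_0\le\tfrac{\eta}{6}\|u(t)\|_\omega .
\]
Thus $\|v_c(t)\|_E/\|u(t)\|_E$ lies between $1-\frac\eta6$ and $1+\frac\eta6$ for both $E=\omega$ and $E=\Omega$. Finally, $\big(\frac{6+\eta}{6-\eta}\big)^2\le1+\eta$.
\end{proof}

For the data $f=\epsilon_0^{-d/2}\psi(\cdot/\epsilon_0)$ of \cite{gw}, the condition on $T$ reads $T\le\epsilon_0^2\eta m_0/(20\|\Delta\psi\|_{\Rd})$. It does not involve the distance of the data to $\partial\Omega$.

\section{Proof of Theorems \ref{main} b), c) and \ref{nospill}}\label{design}

Let $\sigma,L>0$, and let $\mathcal S$ be any nonempty subset of $\mathbb Z^d$. The radius $R_*$ exists because $|\Omega\cap B(0,r)|$ is continuous in $r$. For $c\in\mathcal A$, formula \eqref{factor} gives
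\[
\sum_n|c_n|^2|\phi_n(t,x)|^2=W_c(t)\,g(t,x)^2,\qquad
W_c(t)=\sum_n|c_n|^2\exp\Big(-\frac{2t\sigma^2|\xi_n|^2}{\sigma^2+t}\Big).
\]
The function $W_c$ is finite, positive and nonincreasing, and \eqref{defs} becomes
\begin{equation}\label{reduced}
C_T^{A,rand}(\omega)=\frac{1}{\|g(T)\|_\Omega^2}\ \inf_{c\in\mathcal A}\int_0^T\frac{W_c(t)}{W_c(T)}\,\|g(t)\|_\omega^2\,dt .
\end{equation}
Let $\omega\in\mathcal M_M$, and let $g_*(t)$ be the value of $g(t,\cdot)$ on the sphere $|x|=R_*$. Then $g>g_*$ inside the sphere and $g<g_*$ outside. As $|\omega|=|\omega^*|$,
\[
D(t):=\|g(t)\|_{\omega^*}^2-\|g(t)\|_\omega^2
=\int_\Omega(\chi_{\omega^*}-\chi_\omega)(g^2-g_*^2)\,dx
=\int_{\omega\triangle\omega^*}|g^2-g_*^2|\,dx\ \ge0 .
\]
Since $W_c(t)/W_c(T)\ge1$ for every $c$, we obtain from \eqref{reduced}
\[
C_T^{A,rand}(\omega^*)\ge C_T^{A,rand}(\omega)+\frac{1}{\|g(T)\|_\Omega^2}\int_0^TD(t)\,dt .
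\]
The last term is positive unless $|\omega\triangle\omega^*|=0$. This proves b) and Theorem \ref{nospill}.

The set $\omega^*=\{x\in\Omega:|x|^2<R_*^2\}$ is defined in $\Omega$ by one strict polynomial inequality. It is therefore open and semi--analytic in $\Omega$, and semi--analytic in $\Rd$ whenever $\Omega$ is. Its boundary lies in $\partial\Omega\cup\partial B(0,R_*)$, a union of two compact smooth hypersurfaces. This proves c).\hfill$\Box$

\section{Appendix: Observability Estimates for the Heat Equation}

It remains to prove the following known result. Heat packets play no role in this section.

\begin{thm}\label{obs}
There is $\kappa=\kappa(\Omega,M,T)>0$ such that $C_T(\omega)\ge\kappa$ for all $\omega\in\mathcal M_M$.
\end{thm}

We start with a crude form of the Remez inequality; see \cite{bg} for the sharp one.

\begin{lem}\label{remez}
For $\gamma>0$ there is $\Gamma=\Gamma(d,\gamma)\ge1$ with the following property. Let $E\subset[-1,1]^d$ have measure at least $\gamma$, and let $P(x,s)$ be a harmonic polynomial on $\Rd\times\mathbb R$ of degree less than $n$ which is even in $s$. Then $|P|\le\Gamma^n\|P(\cdot,0)\|_E$ on $[-1,1]^{d+1}$.
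\end{lem}

\begin{proof}
Write $[p]$ for the sum of the absolute values of the coefficients of a polynomial. For $p=P(\cdot,0)$ we have $P=\sum_k(-\Delta)^kp\;s^{2k}/(2k)!$ and $[\Delta^kp]\le n^{2k}[p]$. So $|P|\le e^n[p]$ on the cube. It suffices to show that $[p]\le C(d,\gamma)^n\|p\|_E$ for every polynomial $p$ of degree less than $n$.

Let $d=1$. By Chebyshev's inequality, the closed subset of $[-1,1]$ where $|p|\le b:=(2/\gamma)^{1/2}\|p\|_E$ has measure at least $\gamma/2$. It thus contains points $x_1,\dots,x_n$ with $|x_i-x_j|\ge|i-j|\gamma/2n$. Lagrange interpolation gives
\[
[p]\le b\sum_{j=1}^n\frac{(4n/\gamma)^{n-1}}{(j-1)!\,(n-j)!}=b\,\frac{(8n/\gamma)^{n-1}}{(n-1)!}\le b\,(8/\gamma)^{n-1}e^n .
\]
For $d>1$ write $p=\sum_{k<n}p_k(x')x_d^k$. By Fubini's theorem, the set $E'$ of those $x'$ over which $E$ has length at least $2^{-d}\gamma$ satisfies $|E'|\ge\gamma/4$. The case $d=1$, squared and integrated over $E'$, gives $\|p_k\|_{E'}\le C^n\|p\|_E$. Apply the induction hypothesis to each $p_k$ and sum over $k$.
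\end{proof}

Let $\Psi_j$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta\Psi_j=\lambda_j\Psi_j$.

\begin{pro}\label{spectral}
There is $K=K(\Omega,M)\ge1$ such that
\[
\|f\|_\Omega\le e^{K\mu^{3/2}}\|f\|_\omega
\]
for all $\mu\ge1$, all $f=\sum_{\lambda_j\le\mu^2}a_j\Psi_j$ and all $\omega\in\mathcal M_M$.
\end{pro}

\begin{proof}
All constants below depend only on $\Omega$ and $M$. Let $\Omega_r=\{x\in\Omega:\dist(x,\partial\Omega)\ge r\}$. Fix $R\le1/4$ so small that boundary normal coordinates are valid up to distance $3R$, that $\Omega_{2R}$ is connected, and that $|\Omega\setminus\Omega_{3R}|\le M|\Omega|/2$.

Assume $\|f\|_\Omega=1$. The function $F(x,s)=\sum a_j\cosh(\sqrt{\lambda_j}\,s)\Psi_j(x)$ is harmonic in $\Omega\times\mathbb R$ and even in $s$. It satisfies $F(\cdot,0)=f$ and
\begin{equation}\label{Fbounds}
1\le\|F(\cdot,s)\|_\Omega\le e^{\mu|s|},\qquad\|\nabla_xF(\cdot,s)\|_\Omega\le\mu\|F(\cdot,s)\|_\Omega .
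\end{equation}
For $r\le1/2$ and $x\in\Omega_r$, let $H(x,r)$ be the $L^2$ norm of $F$ on the ball $\mathbb B(x,r)\subset\mathbb R^{d+1}$ with center $(x,0)$ and radius $r$. Then $H(x,r)\le e^{\mu r}$. Homogeneous harmonic polynomials of different degrees are orthogonal on balls, so the expansion of $F$ at $(x,0)$ gives
\begin{equation}\label{series}
H(x,r)^2=\sum_{k\ge0}h_k(x)\,r^{2k+d+1},\qquad h_k(x)\ge0 .
\end{equation}
By H\"older's inequality, $\log H$ is convex in $\log r$; this is Hadamard's three ball inequality. For $\rho_1\le\rho_2<\rho_3\le1/2$, $x\in\Omega_{\rho_3}$ and $a\ge0$ it shows that
\begin{equation}\label{three}
H(x,\rho_2)\ge e^{-a}\ \Longrightarrow\ H(x,\rho_1)\ge e^{-(a+\mu\rho_3)/\theta},\qquad
\theta=\frac{\log(\rho_3/\rho_2)}{\log(\rho_3/\rho_1)} .
\end{equation}

\emph{Step 1: A small ball on which $F$ is not small.} Integration along the normals gives $\|w\|_{\Omega\setminus\Omega_r}\le Cr\|\nabla w\|_\Omega$ for $w\in H_0^1(\Omega)$ and $r\le2R$. Put $r_0=\alpha/\mu$ with a small constant $\alpha\le R$. Then \eqref{Fbounds} implies $\|F(\cdot,s)\|^2_{\Omega_{2r_0}}\ge1/2$ for all $s$. Cover $\Omega_{2r_0}\times[-r_0/2,r_0/2]$ by $O(r_0^{-d})$ balls $\mathbb B(x,r_0)$ with $x\in\Omega_{2r_0}$. One of the centers, say $x_0$, satisfies
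\[
H(x_0,r_0)\ge C^{-1}r_0^{(d+1)/2}\ge e^{-C'\mu^{1/2}} .
\]

\emph{Step 2: Two moves away from the boundary.} Let $r\le r'\le R$ and $x\in\Omega_{2r}$. Moving along the inner normal if necessary, we find $x'\in\Omega_{2r'}$ with $|x-x'|\le2r'-2r$. Then $\mathbb B(x,r)\subset\mathbb B(x',2r'-r)$. Apply \eqref{three} at $x'$ with the radii $r'$, $2r'-r$, $2r'$, for which $\theta\ge r/2r'$. We get
\[
H(x,r)\ge e^{-a}\ \Longrightarrow\ H(x',r')\ge\exp\Big(-\frac{2r'}{r}\,(a+2\mu r')\Big).
\]
Use this to pass from $r_0$ to $r_1=R\mu^{-1/2}$, and then from $r_1$ to $R$. Both times $r'/r\le C\mu^{1/2}$. We obtain $x_1\in\Omega_{2r_1}$ and $x_2\in\Omega_{2R}$ with
\[
H(x_1,r_1)\ge e^{-C\mu},\qquad H(x_2,R)\ge e^{-C\mu^{3/2}} .
\]

\emph{Step 3: A chain of balls leading to $\omega$.} Take $\Gamma$ from Lemma \ref{remez} with $\gamma=\frac M2|B(0,1)|$, and let $\rho=R/2\Gamma$. Since
\[
\int_{\Omega_{2R}}\frac{|\omega\cap B(z,\rho)|}{|B(z,\rho)|}\,dz\ge|\omega\cap\Omega_{3R}|\ge\frac M2|\Omega| ,
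\]
there is $z\in\Omega_{2R}$ with $|\omega\cap B(z,\rho)|\ge\gamma\rho^d$. The set $\Omega_{2R}$ is compact and connected, so we can go from $x_2$ to $z$ within it in a bounded number of steps of length at most $R/2$. For a step from $x$ to $x'$ we have $H(x,R)\le H(x',3R/2)$. So \eqref{three}, with the radii $\rho$, $3R/2$, $2R$, gives
\[
H(x,R)\ge e^{-a}\ \Longrightarrow\ H(x',R)\ge H(x',\rho)\ge e^{-C(a+\mu)} .
\]
It follows that $H(z,\rho)\ge e^{-C_1\mu^{3/2}}$.

\emph{Step 4: Polynomial approximation.} Let $P$ be the Taylor polynomial of $F$ at $(z,0)$ of degree less than $n$. It is harmonic and even in $s$. By \eqref{series},
\[
\|F-P\|_{\mathbb B(z,2\rho)}\le(\rho/R)^nH(z,2R)\le(2\Gamma)^{-n}e^{\mu}.
\]
The mean value property gives $|F-P|\le C(2\Gamma)^{-n}e^\mu$ on $\mathbb B(z,\rho)$. On the same ball $|P|\le \rho^{-d/2}\Gamma^n\|P(\cdot,0)\|_{\omega\cap B(z,\rho)}$, by Lemma \ref{remez} and scaling. Therefore
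\[
e^{-C_1\mu^{3/2}}\le H(z,\rho)\le C\,\Gamma^n\|f\|_\omega+C\,2^{-n}e^\mu .
\]
For $n=\lceil C_2\mu^{3/2}\rceil$ with $C_2$ large, the last term is at most half of the left hand side. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Let $u$ be a Dirichlet solution, $I^2=\int_0^T\|u(t)\|_\omega^2\,dt$, and $0\le t'<t$. The part of $u(t)$ with $\lambda_j>\mu^2$ has norm at most $e^{-\mu^2(t-t')}\|u(t')\|_\Omega$. Applying Proposition \ref{spectral} to the other part, we find
\begin{equation}\label{split}
\|u(t)\|_\Omega\le e^{K\mu^{3/2}}\Big(\|u(t)\|_\omega+2e^{-\mu^2(t-t')}\|u(t')\|_\Omega\Big).
\end{equation}
Set $t_j=2^{-j}T$, $\mu_j=4^j(1+64K/T)^2$ and $b_j=K\mu_j^{3/2}$. Then $b_j\ge1$ and $\mu_j^2t_j/4\ge16b_j=2b_{j+1}$. Choose $t\in[\frac34t_j,t_j]$ with $\|u(t)\|_\omega\le2t_j^{-1/2}I$, and use \eqref{split} with $t'=t_{j+1}$ and $\mu=\mu_j$. As $\|u(t_j)\|_\Omega\le\|u(t)\|_\Omega$ and $2e^{-b_j}\le1$, multiplication by $e^{-2b_j}$ gives
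\[
e^{-2b_j}\|u(t_j)\|_\Omega-e^{-2b_{j+1}}\|u(t_{j+1})\|_\Omega\le2e^{-b_j}t_j^{-1/2}I .
\]
Summing over $j\ge0$, we conclude that
\[
\|u(T)\|_\Omega\le\Big(2e^{2b_0}\sum_{j\ge0}e^{-b_j}t_j^{-1/2}\Big)I .
\]
The series converges, and the constant depends only on $K$ and $T$.
\end{proof}

\end{document}
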